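# Worse Before Better: Sharp Thresholds for False Corrections in Black-Box Refinement of Noisy Partial Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Noisy partial label learning trains a classifier from candidate sets that may miss the correct label. IRNet repairs these sets over many rounds, and its analysis bounds the noise left at the end. We ask how many false labels must be inserted on the way. We use the population model of that analysis: a black-box learner is level set $(\alpha,\epsilon)$ consistent, and the margin density lies between $c_*$ and $c^*$. The initial noise rate is at most $\eta$ at every margin and is zero on the most confident samples.

The answer is governed by $\kappa=2\alpha\eta c^*$. As $c^*\epsilon\to0$, the minimax peak number of false insertions per sample is $0$ for $\kappa\le1$, $\kappa/4$ for $8/5\le\kappa\le2$, and $1-1/\kappa$ for $\kappa\ge2$. For $1<\kappa<8/5$ it is positive, and we determine it within a factor $4/3$. If labels are only added and consistency extends to the enlarged sets, there is a second threshold: the number stays bounded for $\kappa<2$ and is unbounded for $\kappa>2$. The lower bounds cover every randomized method whose number of rounds is bounded in terms of the parameters. They use many labels, large $c^*$ and small $c_*$.

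## 1 Introduction

In partial label learning (PLL), a training sample comes with several candidate labels instead of one. In noisy PLL, all of the candidates may be wrong. Lian et al. [1] address this task with IRNet, which alternates between training a classifier and inserting its confident predictions into the candidate sets. Under a consistency assumption on the learner and a density assumption on the margin, they prove that the final classifier differs from the Bayes classifier with probability below $c^*\epsilon$.

Their proof follows a growing set of confident samples and does not control the other samples. This leaves two natural improvements open. First, one would like the noise level to fall in every round, as suggested in [1, Sec. 5.3]. Second, the theorem concerns a variant that removes one label for each label inserted, whereas the implemented method only inserts. One would like to know that its candidate sets stay small.

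We show that both improvements are impossible in general, and we locate where false insertions become unavoidable. The deciding quantity is
$$\kappa=2\alpha\eta c^*,$$
where $\alpha$ is the sensitivity of the learner to noise, $\eta$ bounds the initial noise rate at every margin, and $c^*$ bounds the margin density. The noise condition of [1], $2\alpha\eta+\epsilon/3<1$, permits every value of $\kappa$.

**Table 1.** Minimax peak number of false insertions per sample as $c^*\epsilon\to0$. The worst case ranges over all parameters with the given $\kappa$ and all instances satisfying Assumptions 1–3.

| Range | Insertions may be withdrawn | Add-only methods |
|---|---|---|
| $\kappa\le1$ | $0$ | $0$ |
| $1<\kappa<8/5$ | between $1-1/\kappa$ and $\min\{\kappa-1,\kappa/4\}$ | positive, at most $8\log\frac1{2-\kappa}$ |
| $8/5\le\kappa<2$ | $\kappa/4$ | positive, at most $8\log\frac1{2-\kappa}$ |
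| $\kappa\ge2$ | $1-1/\kappa$ | unbounded if $\kappa>2$ |

All results concern population-level refinement with a black-box learner. Our contributions are the following.

- We prove the bounds of Table 1. For example, take singleton candidate sets, $\kappa=100$, and an initial noise level of at most $0.1\%$. In the worst case, a method that keeps the sets singletons must train on labels that are over $98\%$ wrong before it can reach the accuracy of [1].
- For add-only methods and $\kappa\ge3$, we show that the worst-case growth of the candidate sets has order $\min\{C,\kappa\log(1/c_*)\}$, where $C$ is the number of labels. Section 5.1 gives the parameter range. Always inserting the top prediction attains this order.
- For $\kappa>2$ and sets of size $k\ge2$, the swapping rule of [1] can drive the noise level arbitrarily close to $1$. Restarting from the initial sets and removing a random candidate keeps it below $\eta+(1+c^*\epsilon)/k$.

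Section 2 discusses earlier work. Section 3 gives the model and the upper bounds. Section 4 builds the hard instances, and Section 5 proves the lower bounds. Sections 6 and 7 discuss their scope and the remaining questions.

## 2 Related Works

### 2.1 Progressive Label Correction

Zhang et al. [2] introduced level set consistency and the idea of enlarging a pure level set with a decreasing threshold. Xu et al. [3] adapted these to instance-dependent PLL, and Lian et al. [1] to noisy PLL. These works bound the final error but give no lower bound on false corrections. Our upper bounds extend their induction to the samples outside the pure set.

### 2.2 Noisy Partial Label Learning

The closest statement to ours appears in ALIM [4]. Its authors argue informally that detection errors cannot be avoided and that they accumulate. They respond by restarting correction from the initial candidate sets, an idea we borrow. To our knowledge, no earlier work proves that these errors are necessary or determines their number.

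### 2.3 Learning from Noisy Labels

Zheng et al. [5] bound the error of one correction step from above, assuming class-conditional noise, a Tsybakov condition, and a classifier uniformly close to the noisy posterior. The lower bounds of [6], [7] concern the final risk under instance-dependent noise. In our setting a small final error is attainable, and the lower bounds concern the datasets needed to reach it.

Our constructions use two classical devices. One is to give different situations the same observed distribution, as Kearns and Li [8] do for malicious noise. The other is the orthogonality argument behind statistical query lower bounds [9].

## 3 Methodology

### 3.1 Problem Definition

Let $\mathcal Y=[C]=\{1,\dots,C\}$, and let $p(x)$ be the posterior vector of a sample $x$. Its largest entry is at the Bayes label $y^x$. The *margin* $u(x)$ is the gap between its two largest entries. Put $L(m)=\{x:u(x)\ge m\}$ and $G(m)=P(L(m))$.

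A *mapping* $S$ assigns a candidate set $S(x)\subseteq\mathcal Y$ to each sample. As in the analysis of [1], $S$ is *clean* at $x$ if $y^x\in S(x)$, and *noisy* otherwise. Its noise level is $P(y^x\notin S(x))$. Write
$$N_S(m)=P\big(y^x\notin S(x)\mid u(x)\ge m\big).$$
All functions are measurable, null sets are ignored, and logarithms are natural.

**Assumption 1 (Level set consistency).** Given a mapping $S$, the learner returns a function $f$ with values in the probability simplex such that, for all $x$,
$$\|f(x)-p(x)\|_\infty<\alpha N_S(u(x))+\epsilon/6. \tag{1}$$
We call such an $f$ *admissible* for $S$.

**Assumption 2 (Bounded density).** The margin has a density strictly between $c_*>0$ and $c^*$ on $[0,1]$.

**Assumption 3 (Initial data).** The initial sets $S_0(x)$ have size $k$ and satisfy $P(y^x\notin S_0(x)\mid u(x))\le\eta$. They are clean on $L(m_0)$, where $\epsilon<m_0<1$.

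Assumptions 1 and 2 come from [1], where (1) is required only when $|S(x)|=|S_0(x)|$. That version suffices for Theorem 1, while Theorem 2 needs (1) for supersets of $S_0$. The learners in our lower bounds satisfy (1) for all mappings.

The clean level set is a hypothesis of [1, Thm. 2]. That theorem fixes only the overall noise level, but its proof uses the rate $\eta$ on every level set. We therefore state the conditional bound explicitly.

Each sample also carries a uniform random seed, independent of $(p(x),S_0(x))$, which we regard as part of $x$. An *instance* consists of a distribution, an initial mapping and a learner satisfying Assumptions 1–3.

**Definition 1 (Refinement method).** A method knows $S_0$, the law of $x$, and the parameters $\alpha,\epsilon,\eta,c_*,c^*,m_0,k,C$. It submits at most $R$ mappings to the learner, where $R$ is any finite function of these parameters. It sees each returned function in full and may use memory, randomness and unlimited computation. Finally it outputs a classifier $h$, and it *succeeds* if $P(h(x)\ne y^x)<c^*\epsilon$.

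A method is *size-preserving* if all submitted sets have size $k$. It is *add-only* if each submitted mapping contains $S_0$ and all earlier submissions.

**Definition 2 (Damage).** A *false insertion* is a label in $S(x)\setminus(S_0(x)\cup\{y^x\})$. A sample is *spoiled* if $y^x\in S_0(x)\setminus S(x)$. Put
$$W(S)=\mathbb E\,\big|S(x)\setminus(S_0(x)\cup\{y^x\})\big|,\qquad V(S)=P\big(y^x\in S_0(x)\setminus S(x)\big).$$
The noise level of $S$ lies between $V(S)$ and $V(S)+\eta$.

### 3.2 Observation and Motivation

If $f$ is admissible for $S$, then for every $j\ne y^x$,
$$f_{y^x}(x)-f_j(x)>u(x)-2\alpha N_S(u(x))-\epsilon/3. \tag{2}$$

Suppose that $L(m)$ is clean and nothing has been spoiled. The next noisy samples to be repaired display their correct label with a lead of about $m$. The remaining noise has mass up to $\eta c^*m$, so a sample of tiny margin can display a false label with a lead of about $\kappa m$. For $\kappa\le1$, a threshold separates the two kinds of sample. For $\kappa>1$, the second kind can imitate the first.

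When imitation is possible, it pays to repair only part of the data. Repairing a random fraction $\phi$ of the noisy samples in $L(m)$ makes predictions there reliable once $2\alpha\eta(1-\phi)$ is below $m$. The same fraction of the samples outside $L(m)$ is put at risk. Writing $z=c^*m$, this suggests the peak cost
$$\max_{z\ge0}\ \min\{1,z\}\,(1-z/\kappa)_+=\begin{cases}\kappa/4,&\kappa\le2,\\ 1-1/\kappa,&\kappa\ge2.\end{cases} \tag{3}$$

### 3.3 Restarted Refinement

From the seed of $x$, draw independently a uniform number $\xi(x)\in[0,1]$ and a uniform label $e(x)\in S_0(x)$. Both stay fixed throughout. Choose boundaries $m_0>m_1>\dots>m_K=\epsilon$ with
$$m_{i-1}-m_i\le\frac\epsilon6\min\Big\{1,\frac{c_*(1-m_0)}{2\alpha c^*}\Big\}. \tag{4}$$

**Algorithm 1.** For $i=1,\dots,K$:

1. Submit $S_{i-1}$ and receive $f$. Let $\hat y(x)$ be its top label and $\lambda(x)$ the gap between its two largest entries.
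2. *Accept* $\hat y(x)$ if $\hat y(x)\notin S_0(x)$, $\lambda(x)\ge\tau_i$ and $\xi(x)\le\phi_i$.
3. If $\hat y(x)$ is accepted, set $S_i(x)=(S_0(x)\setminus\{e(x)\})\cup\{\hat y(x)\}$. Otherwise set $S_i(x)=S_0(x)$.

Finally, submit $S_K$ and output the top label of the returned function.

The schedule depends on $\kappa$.

- **Threshold schedule** ($\kappa\le4/3$): $\tau_i=m_i-\epsilon/2$ and $\phi_i=1$.
- **Sampling schedule** ($\kappa>4/3$): $\tau_i=0$ and $\phi_i=(1-z_i/\kappa)_+$, where $z_i=c^*(m_i-2\epsilon/3)$, except that $\phi_K=1$.

### 3.4 Theoretical Analysis

Define
$$\overline\Psi(\kappa)=\begin{cases}\min\{(\kappa-1)_+,\ \kappa/4\},&\kappa\le2,\\ 1-1/\kappa,&\kappa\ge2.\end{cases}$$

**Theorem 1 (Size-preserving refinement).** Algorithm 1 succeeds on every instance. Every mapping it submits satisfies
$$W(S)\le\overline\Psi(\kappa)+c^*\epsilon,\qquad V(S)\le\frac{\overline\Psi(\kappa)+c^*\epsilon}{k}.$$

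**Theorem 2 (Add-only refinement).** Suppose that (1) holds for all supersets of $S_0$.

(i) There is an add-only method that succeeds on every instance and keeps
$$W(S)\le3\kappa\log\frac1{c_*(1-m_0)}+c^*\epsilon.$$

(ii) If $\omega=(\kappa-1)_++c^*\epsilon<1$, there is one that succeeds on every instance and keeps $W(S)\le8\log\frac1{1-\omega}$.

**Proof of Theorem 1.** Suppose that $S_{i-1}$ has noise rate at most $\nu$ at every margin above $m_{i-1}$. The strip $L(m_i)\setminus L(m_{i-1})$ has mass at most $c^*(m_{i-1}-m_i)$, and $G(m_{i-1})\ge c_*(1-m_0)$. By (4), $2\alpha N_{S_{i-1}}(u)\le2\alpha\nu+\epsilon/6$ for $u\ge m_i$. Hence, by (2), the function returned in round $i$ satisfies
$$f_{y^x}(x)-f_j(x)>m_i-2\alpha\nu-\epsilon/2\qquad(x\in L(m_i),\ j\ne y^x). \tag{5}$$
Note also that Algorithm 1 spoils a sample only when it makes a false insertion there.

*Threshold schedule.* This part of the argument is valid for every $\kappa$. Let $b=\epsilon+(\kappa-1)_+/c^*$. We prove by induction that $S_i$ is clean on $L(m_i)$ and has no false insertion on $L(b)$. Both claims hold for $i=0$.

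In round $i$, (5) with $\nu=0$ shows that $y^x$ leads by more than $\tau_i$ on $L(m_i)$. So $S_i$ is clean there and has no false insertion there.

Now let $b\le u(x)<m_i$. By induction, every sample of $L(u(x))$ that is noisy in $S_{i-1}$ was noisy in $S_0$ and lies outside $L(m_{i-1})$. Thus
$$2\alpha N_{S_{i-1}}(u(x))\le2\alpha\eta\Big(1-\frac{G(m_{i-1})}{G(u(x))}\Big)\le\kappa\min\{1/c^*,m_{i-1}\}\le m_{i-1}+b-\epsilon.$$
By (2) and (4), $f_j(x)-f_{y^x}(x)<m_{i-1}-2\epsilon/3\le\tau_i$ for every $j\ne y^x$. No false label is accepted, which completes the induction.

False insertions are therefore confined to $\{u<b\}$. This event has probability at most $(\kappa-1)_++c^*\epsilon$.

*Sampling schedule.* We prove that on $L(m_i)$ the mapping $S_i$ has no false insertion and has noise rate at most $\eta(1-\phi_i)$ at every margin. This holds for $i=0$.

In round $i$, take $\nu=\eta(1-\phi_{i-1})$, so that $2\alpha\nu\le m_{i-1}-2\epsilon/3$. By (4), the right side of (5) is nonnegative, so $\hat y(x)=y^x$ on $L(m_i)$. A sample there is noisy in $S_i$ only if it was noisy in $S_0$ and $\xi(x)>\phi_i$. This completes the induction.

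False insertions are confined to $\{u<m_i,\ \xi\le\phi_i\}$. For $i<K$, this event has probability at most $\min\{1,z_i\}(1-z_i/\kappa)_++c^*\epsilon$, and (3) applies. For $i=K$, its probability is at most $c^*\epsilon$.

In both schedules, spoiling also requires $e(x)=y^x$, which gives the extra factor $1/k$. Finally, $S_K$ is clean on $L(\epsilon)$, so the output is correct there by (2). The complement has mass below $c^*\epsilon$. ∎

**Proof of Theorem 2.** A *greedy round* submits the current mapping and adds the top predicted label to every set. Suppose that $S\supseteq S_0$ is clean on $L(m)$, where $m\ge\epsilon$ and $G(m)\ge e^{-\Lambda}$. We claim that
$$K'=\Big\lfloor\frac{3\kappa\Lambda}{2c^*\epsilon}\Big\rfloor+1$$
greedy rounds clean $L(\epsilon)$ and raise $W$ by at most $3\kappa\Lambda+c^*\epsilon$.

By continuity, some $m'\in(0,m)$ satisfies
$$c^*m'=\tfrac32\kappa\log\frac{G(m')}{G(m)}.$$
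Nothing is spoiled, so for $u\ge m'$,
$$2\alpha N_S(u)\le2\alpha\eta\Big(1-\frac{G(m)}{G(m')}\Big)\le2\alpha\eta\log\frac{G(m')}{G(m)}=\tfrac23m'.$$
By (2), the top label is correct on $L(\max\{m',\epsilon\})$. The round thus moves the clean boundary to $\max\{m',\epsilon\}$ and raises $W$ by at most $c^*\max\{m',\epsilon\}$.

Over the rounds with $m'>\epsilon$, the quantities $c^*m'$ telescope to at most $\frac32\kappa\Lambda$. There are consequently fewer than $K'$ such rounds, so the boundary reaches $\epsilon$. The other rounds cost at most $K'c^*\epsilon\le\frac32\kappa\Lambda+c^*\epsilon$ in total. This proves the claim, and one more submission yields a successful classifier. Part (i) follows by taking $m=m_0$.

For (ii), note that $b=\omega/c^*$. If $b<m_0$, first run the threshold schedule with boundaries ending at $b$, with the following changes. Accepted labels are added permanently, nothing is removed, and each sample receives at most one label.

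The induction for that schedule still applies. No false label is accepted on $L(b)$, so the limit of one label never blocks a repair there. This phase cleans $L(b)$ at cost at most $c^*b=\omega$. If $b\ge m_0$, then $L(b)$ is already clean.

Now apply the claim with $m=b$ and $\Lambda=\log\frac1{1-\omega}$. Since $\kappa<2$ and $c^*\epsilon\le\omega\le\Lambda$, the total cost is at most $\omega+3\kappa\Lambda+c^*\epsilon\le8\Lambda$. ∎

## 4 Hard Instances and Setup

### 4.1 Distribution Description

For an integer $n\ge2k$, call the parameters *$n$-regular* if
$$C\ge2n,\quad c^*\ge2n,\quad c_*\le\tfrac12,\quad 0<\eta\le\tfrac12,\quad c^*\epsilon\le\tfrac\eta4,\quad \tfrac1{c^*}<m_0<1.$$
Any values of $\kappa$ and $\eta\le1/2$ can be obtained by setting $\alpha=\kappa/(2\eta c^*)$. When $c^*\ge2\kappa$, one may also take $m_0>2\alpha\eta+\epsilon/3$, as [1, Thm. 2] requires.

For $j\in[n]$ and $w\in[0,1]$, define a probability vector $\pi(j,w)$ by
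$$\pi_i=\frac3{4n}+\frac{w}{2c^*}\big(2\cdot\mathbb I[i=j]-1\big),\qquad \pi_{n+i}=\frac1n-\pi_i\qquad(i\in[n]),$$
with all other entries zero. Since $c^*\ge2n$, the first $n$ entries are at least $1/(2n)$ and the next $n$ lie in $[0,1/(2n)]$. So the top label is $j$ and the margin is $w/c^*$. Moreover,
$$2c^*\|\pi(j,w)-\pi(j',w')\|_\infty=\begin{cases}|w-w'|,&j=j',\\ w+w',&j\ne j'.\end{cases} \tag{6}$$

Put $g=c_*$ and write $y$ for the Bayes label. All our constructions use the following law. The set $S_0$ is a uniform $k$-subset of $[n]$. Independently, the sample belongs to one of two groups.

- With probability $g$ it is a *tail* sample. Its margin $u$ is uniform on $(1/c^*,1]$, the label $y$ is uniform in $S_0$, and $p_i=(1-u)/C+u\,\mathbb I[i=y]$.
- Otherwise it is a *core* sample. Draw $v$ uniformly from $[0,1]$. Independently, let $y$ be uniform in $S_0$ with probability $1-\eta$, and uniform in $[n]\setminus S_0$ with probability $\eta$. Set $p=\pi(y,v)$.

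The margin density takes the values $(1-g)c^*$ and $g/(1-1/c^*)$, so Assumption 2 holds. Assumption 3 holds by construction. By the definition of $\kappa$, a function $f$ is admissible for $S$ whenever
$$2c^*\|f(x)-p(x)\|_\infty\le\frac\kappa\eta N_S(u(x))\quad\text{for all }x. \tag{7}$$

### 4.2 Hiding the Posterior

We must ensure that a method learns essentially nothing from $x$ beyond what the learner has displayed.

A *scenario* is a sequence of random variables $O=(O_1,\dots,O_{T+1})$ in standard Borel spaces. The variable $O_1$ determines $S_0$, and each $O_t$ determines a probability vector $f^t$. The last variable records the whole construction, and $f^{T+1}=p$. The associated learner returns $f^t$ for the least *index* $t$ that is admissible. Since $p$ is always admissible, this learner satisfies Assumption 1.

A random set $\tilde S$, defined jointly with a copy of $O$, is *$t$-blind* if it is conditionally independent of $O$ given $O_{\le t}$. We treat an output classifier as a mapping to singletons.

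**Lemma 1 (Hiding).** Fix a scenario, a refinement method, a number $\zeta>0$, and a finite family $\mathcal F$ of test functions $F(S,O)\in[0,1]$. One can realize $O$ as a function of $x$, with exactly the prescribed law, so that the following holds with probability at least $1-\zeta$ over the method's coins.

For every $t\le T$, each mapping $S$ produced before the learner has returned an index above $t$ has a $t$-blind *twin* $\tilde S$. The pairs $(\tilde S,O_{\le t})$ and $(S,O_{\le t})$ have the same law, and
$$|\mathbb EF(S,O)-\mathbb EF(\tilde S,O)|\le\zeta\qquad(F\in\mathcal F).$$

**Proof.** Every probability kernel into a standard Borel space can be sampled as a measurable function of its argument and an independent uniform variable [10, Lemma 3.22]. We may therefore write $O_t=\varphi_t(O_{<t},Z_t)$ with independent uniform variables $Z_t$.

Let $x$ consist of the seed and independent uniform coordinates $x_{t,i}\in[0,1)$, for $t\le T+1$ and $i\le d$. Choose independent, uniformly random nonempty sets $I_t\subseteq[d]$, unknown to the method. Put
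$$Z_t=\sum_{i\in I_t}x_{t,i}\bmod1.$$
For every choice of these sets, $O$ has the prescribed law. The $M=2^d-1$ possible versions of $Z_t$ are pairwise independent.

Fix the method's coins and $I_1,\dots,I_t$. Then $S_0,f^1,\dots,f^t$ are fixed functions of $x$. The mappings that the method can produce from these answers form a list of length at most $(R+1)T^R$. This list does not depend on $I_{t+1},\dots,I_{T+1}$.

For $S$ in the list, define its twin by keeping $S(x)$ and $Z_{\le t}$, and rebuilding $O_{>t}$ from fresh uniform variables. The twin is $t$-blind, and
$$\mathbb EF(S,O)-\mathbb EF(\tilde S,O)=\sum_{U\subseteq\mathcal Y}\ \sum_{s=t+1}^{T+1}\mathbb E\big[\mathbb I[S(x)=U]\,\Delta_{U,s}\big],$$
where $\Delta_{U,s}=\mathbb E[F(U,O)\mid Z_{\le s}]-\mathbb E[F(U,O)\mid Z_{<s}]$.

For fixed $I_1,\dots,I_{s-1}$, the $M$ versions of $\Delta_{U,s}$ are orthogonal functions of $x$, each of norm at most $1$. By Bessel's inequality, each summand has mean absolute value at most $M^{-1/2}$ over $I_s$.

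Summed over all $t$, listed mappings and tests, the absolute discrepancies therefore have expectation at most $(R+1)T^{R+2}|\mathcal F|2^CM^{-1/2}$. For large $d$, this is at most $\zeta^2$. Fix sets $I_t$ for which the expectation over the coins is at most $\zeta^2$, and apply Markov's inequality. ∎

## 5 Results and Discussion

### 5.1 Lower Bounds

For $\kappa>1$, let $\underline\Psi(\kappa)=\kappa/4$ if $8/5\le\kappa\le2$, and $\underline\Psi(\kappa)=1-1/\kappa$ otherwise. Then $\underline\Psi=\overline\Psi$ for $\kappa\ge8/5$, and $\overline\Psi\le\frac43\underline\Psi$ for all $\kappa>1$.

**Theorem 3 (False insertions are necessary).** Fix $k\ge1$, $\kappa>1$ and $\delta>0$. There exist $n$ and $c_0>0$ such that the following holds for all $n$-regular parameters with this $\kappa$ and with $c_*\le c_0$.

For every refinement method there is an instance on which, with probability at least $1-\delta$, the method either fails or submits a mapping with
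$$W(S)\ge\underline\Psi(\kappa)-\delta.$$
If the method is size-preserving, that mapping also satisfies $V(S)\ge(1-\eta)(\underline\Psi(\kappa)-\delta)/k$.

**Theorem 4 (Permanent insertions accumulate).** Let the parameters be $n$-regular with $\kappa>2$, and put
$$\theta=\frac{\kappa-2}{4\kappa},\qquad\rho=\frac{\kappa-2}{\kappa+2}.$$
Let $T\ge1$ be an integer with $T\le\theta(n-k)/4$ and $2c_*\le\rho^T$. For every add-only method and every $\delta>0$, there is an instance on which, with probability at least $1-\delta$, the method either fails or its last submission has
$$W(S)\ge\theta T/8.$$

For each $\kappa>2$, Theorem 4 allows arbitrarily large $T$. For $\kappa\ge3$ we have $\theta\ge1/12$ and $\log(1/\rho)\le12/\kappa$, so it gives
$$W(S)\ge\frac1{96}\Big\lfloor\min\Big\{\frac{n-k}{48},\ \frac\kappa{12}\log\frac1{2c_*}\Big\}\Big\rfloor.$$
Take $C=2n$, $c_*\le1/4$ and $m_0\le1/2$. Once $\min\{C,\kappa\log(1/c_*)\}$ exceeds an absolute constant, the lower bound has this order. Theorem 2(i) and the trivial bound $W\le C$ match it up to an absolute constant.

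**Proof of Theorem 3.** We pair the confident noisy samples with samples of lower margin that imitate them. The pairing reverses order, because samples of the lowest margin can display the strongest false predictions.

*Step 1: the pairing.* For $\mu\in[4/5,1)$, define
$$\phi=1-\frac\mu\kappa,\qquad a=(1-\mu)\phi,\qquad D(v)=\kappa\Big(1-\frac a{1-v}\Big)_+,$$
with $D(1)=0$. The function $D$ is nonincreasing and $D(\mu)=\mu$. For $r\in[0,1]$, put
$$v_r=1-(1-\mu)r,\qquad w_r=v_r-D(v_r)\in[0,1].$$
We choose $\mu$ so that $\mu\phi\ge\underline\Psi(\kappa)-\delta/2$ and
$$H(r):=D(\mu r)-\mu r-w_r\ge0\qquad(0\le r\le1). \tag{8}$$

The function $D(\mu r)$ is concave in $r$, and $D(v_r)=\kappa(1-\phi/r)_+$. Hence $H$ is concave on each of $[0,\phi]$ and $[\phi,1]$. Since $H(1)=0$, it suffices to check the signs of
$$H(0)=\kappa(1-a)-1,\qquad H(\phi)=\kappa\Big(1-\frac a{1-\mu\phi}\Big)-\mu\phi-1+a.$$

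If $8/5\le\kappa<2$, take $\mu=\kappa/2$. Then $\mu\phi=\kappa/4$, and
$$H(0)=\mu^2+\mu-1>0,\qquad H(\phi)=\frac{2\mu^2+\mu-2}{2(2-\mu)}>0.$$
For all other $\kappa>1$, take $\mu$ sufficiently close to $1$. As $\mu\to1$, we have $\mu\phi\to1-1/\kappa$, $H(0)\to\kappa-1>0$ and $H(\phi)\to(\kappa-1)^2/\kappa>0$.

*Step 2: the scenario.* Take $T=1$ and distinguish two kinds of core sample.

- A *target* is an initially noisy sample with $v>\mu$. Define $r$ by $v=v_r$, and set $j=y$.
- A *decoy* is any sample with $v\le\mu$. Define $r$ by $v=\mu r$, and draw $j$ uniformly from $[n]\setminus S_0$, independently of $(v,y)$ given $S_0$.

For both kinds, set $O_1=(S_0,j,r)$ and $f^1=\pi(j,w_r)$. For all other samples, set $O_1=(S_0,p)$ and $f^1=p$.

The variable $O_1$ has the same law on targets as on decoys. On decoys, given $O_1$, each label in $S_0$ equals $y$ with probability $(1-\eta)/k$. Each other label equals $y$ with probability at most $\eta/(n-k)$.

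Let $A(S)=P(y\in S\setminus S_0)$ be the repaired mass. We claim that
$$A(S)\le\eta(a-g)\quad\Longrightarrow\quad f^1\text{ is admissible for }S. \tag{9}$$
The set $L(v/c^*)$ has some mass $\gamma\ge1-v$, and its initial noisy mass is $\eta(\gamma-g)$. Under the hypothesis of (9),
$$N_S(v/c^*)\ge\frac{\eta(\gamma-g)-A(S)}\gamma\ge\eta\Big(1-\frac a{1-v}\Big).$$
So the right side of (7) is at least $D(v)$. By (6), its left side is $v_r-w_r=D(v_r)$ on targets. On decoys it is at most $\mu r+w_r\le D(\mu r)$, by (8). Elsewhere it is zero. This proves (9).

*Step 3: the cost of a new answer.* Apply Lemma 1 with the tests that define $A$, $V$, $W/C$ and the noise level, and work on its good event.

Suppose that the learner always returns index $1$. The twin of the output then errs with conditional probability at least $\eta$ on decoys, which have mass $(1-g)\mu\ge2/5$. For small $\zeta$, the error of the output exceeds $\eta/4\ge c^*\epsilon$, so the method fails.

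Otherwise, let $S$ be the first submission for which $f^1$ is inadmissible, and let $\tilde S$ be its twin. By (9), $A(\tilde S)>\eta(a-g)-\zeta$. Put
$$J=\mathbb E\big[\,|\tilde S\setminus S_0|\ \big|\ \text{decoy}\,\big].$$
By blindness, the conditional expectation on targets is also $J$. Targets have mass at most $\eta(1-\mu)$, and every initially noisy sample is a target or a decoy. Therefore
$$A(\tilde S)\le\eta(1-\mu)J+\frac{\eta J}{n-k},\qquad\text{so}\qquad J\ge\frac{a-g-\zeta/\eta}{1-\mu+1/(n-k)}.$$

Counting false insertions on decoys gives
$$W(\tilde S)\ge(1-g)\mu\Big(1-\frac1{n-k}\Big)J.$$
For a size-preserving method, $|S_0\setminus\tilde S|=|\tilde S\setminus S_0|$, so also
$$V(\tilde S)\ge(1-g)\mu\,\frac{1-\eta}k\,J.$$
The lower bound on $J$ tends to $\phi$ as $1/n$, $g$ and $\zeta/\eta$ tend to zero. Choose $n$ large and $c_0$ small in terms of $k,\kappa,\delta$. Then choose $\zeta\le\delta$ small in terms of all the parameters. Since $W(S)\ge W(\tilde S)-C\zeta$ and $V(S)\ge V(\tilde S)-\zeta$, the theorem follows. ∎

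**Proof of Theorem 4.** For $\kappa>2$, any core sample can imitate any other. We use this to make the same samples serve as decoys $T$ times.

*Step 1: the scenario.* Let $\Gamma=G(u(x))$. This variable is uniform on $[0,1]$, and the tail is $\{\Gamma<g\}$. Put $\gamma_t=g\rho^{-t}$, so that $\gamma_T\le1/2$. *Zone $t$* is the set $\{\gamma_{t-1}<\Gamma\le\gamma_t\}$.

For each sample and each $t\le T$, draw $j_t$ uniformly from $[n]\setminus S_0$, and draw $w_t$ from the law of $v$ in zone $t$. Given $S_0$, these draws are independent of each other and of everything else. Set
$$f^t=\begin{cases}p,&\Gamma\le\gamma_t,\\ \pi(j_t,w_t),&\Gamma>\gamma_t,\end{cases}\qquad O_t=(S_0,f^t).$$
Two facts follow from the construction.

- (a) The law of $O_{\le t}$ on the initially noisy samples of zone $t$ equals its law given any value of $\Gamma$ above $\gamma_t$.
- (b) On $\{\Gamma>\gamma_t\}$, the label $y$ is independent of $(\Gamma,O_{\le t})$ given $S_0$.

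Apply Lemma 1 with the test defining $W/C$, the tests $\mathbb I[j_t\in S]$, and the tests $\mathbb I[y\notin S,\ \Gamma\le\gamma]$. Here $\gamma$ ranges over a grid in $[0,1]$ of mesh at most $\zeta$ that includes both endpoints. Take $\zeta\le\delta$ small in terms of the parameters, and work on the good event.

Suppose that the method succeeds and its last submission has $W<\theta T/8$. Since it is add-only, all its submissions obey this bound. The learner must eventually return index $T+1$. Otherwise the output would have a $T$-blind twin, and by (b) its error would be at least $\eta/2-\zeta>c^*\epsilon$.

*Step 2: each zone forces insertions.* Fix $t\le T$, and let $S$ be the first submission answered with an index above $t$. Then $f^t$ is inadmissible for $S$, and $S$ has a $t$-blind twin $\tilde S$. Put
$$J=\mathbb E\big[\,|\tilde S\setminus S_0|\ \big|\ \Gamma>\gamma_t\big],\qquad\sigma=P(j_t\in\tilde S\mid\Gamma>\gamma_t).$$
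By (b), $W(\tilde S)\ge(1-\gamma_t)(1-\eta)J\ge J/4$. Hence
$$J\le\theta T/2+4C\zeta\le\theta(n-k).$$
By (a) and (b), at each value of $\Gamma$ above $\gamma_t$ the twin repairs at most a fraction $J/(n-k)\le\theta$ of the noisy samples. By (a), it repairs exactly a fraction $\sigma$ of the noisy samples in zone $t$.

Assume that $\sigma\le\theta$. Then for all $\gamma\ge\gamma_t$,
$$P(y\notin\tilde S,\ \Gamma\le\gamma)\ge\eta(1-\theta)(\gamma-\gamma_{t-1})\ge\eta(1-\theta)(1-\rho)\gamma.$$
Such probabilities are $1$-Lipschitz in $\gamma$, so the same bound holds for $S$ up to $3\zeta$. Since $\kappa>2$,
$$(1-\theta)(1-\rho)=\frac{3\kappa+2}{\kappa(\kappa+2)}>\frac2\kappa.$$
As $\gamma\ge g$ and $\zeta$ is small, we get $N_S(u(x))\ge2\eta/\kappa$ wherever $\Gamma>\gamma_t$. There the left side of (7) is at most $2$, and elsewhere it is zero. So $f^t$ is admissible, a contradiction.

Therefore $\sigma>\theta$, and $P(j_t\in S)\ge\theta/2-\zeta$.

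*Step 3: summing over zones.* The last submission $S'$ contains all earlier ones, so $P(j_t\in S')\ge\theta/2-\zeta$ for every $t$. Each $j_t\in S'$ is a new false insertion unless $j_t\in\{y,j_1,\dots,j_{t-1}\}$. This exception has probability at most $T/(n-k)\le\theta/4$. Thus
$$W(S')\ge T(\theta/4-\zeta)\ge\theta T/8,$$
contrary to our supposition. ∎

### 5.2 Role of Swapping

The rule analyzed in [1] acts when the best non-candidate leads the best candidate by at least the current threshold. It inserts the former and removes the candidate with the lowest score. This lets the learner decide which label is lost.

**Proposition 5.** Let $k\ge2$, $\kappa>2$ and $0<\delta<1$. Let the parameters be $n$-regular with $c_*\le\delta(1-2/\kappa)$. There is an instance on which this rule, run with any thresholds decreasing to zero, produces a mapping with noise level at least $1-\delta$.

**Proof.** Use the law of Section 4.1 and put $\Gamma=G(u(x))$. Let $f=p$ on $\{\Gamma\le\delta\}$. Elsewhere, choose $j\in[n]\setminus(S_0\cup\{y\})$ and obtain $f$ from $\pi(j,1)$ by moving mass $\epsilon/7$ from label $y$ to label $n+y$.

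On $\{\Gamma>\delta\}$ we have $N_{S_0}(u(x))\ge\eta(1-g/\delta)\ge2\eta/\kappa$. By (6),
$$\|f(x)-p(x)\|_\infty\le1/c^*+\epsilon/7<\alpha N_{S_0}(u(x))+\epsilon/6.$$
So the learner may return $f$ on $S_0$ and $p$ on every other mapping.

The lead of the best non-candidate is exactly $1/c^*$ on $\{\Gamma>\delta\}$, and at most $1/c^*$ elsewhere. Nothing changes until the threshold is at most $1/c^*$. In that round, every sample with $\Gamma>\delta$ receives $j\ne y$. If $y$ was a candidate, it has the lowest score and is removed. ∎

On the same instance, Algorithm 1 keeps the noise level at most $\eta+(1-1/\kappa+c^*\epsilon)/k$. Theorem 3 shows that its factor $1/k$ is optimal in the worst case.

## 6 Discussion

**(1) Methods Covered.** The lower bounds allow arbitrary thresholds, prediction histories and restarts. They also allow the agreement tests over augmentations used in [1], because a method sees the entire returned function. Methods that change the loss or reweight its terms, such as ALIM, lie outside Definition 1.

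**(2) The Black-Box Learner.** Our learners are built from the posterior. For $k\ge2$, Assumption 1 already forces such a dependence. Suppose that one learner satisfies it for two posteriors over the same input law. Submitting sets that contain both Bayes labels shows that the posteriors are within $\epsilon/3$ of each other almost everywhere. For this reason we treat the learner as part of the instance.

**(3) Worst-Case Nature.** In our instances most samples have small margins, and the learner uses its error allowance adversarially. The results determine what can be deduced from the assumptions of [1]. They do not contradict the falling noise curves measured there for particular networks, but a proof of such behavior needs a further hypothesis.

## 7 Conclusions

Under level set consistency, an accurate final classifier may be reachable only through datasets much noisier than the original one. Up to the term $c^*\epsilon$, black-box refinement can avoid false insertions on all instances exactly when $2\alpha\eta c^*\le1$. For add-only methods, the value $2$ separates bounded from unbounded worst-case growth of the candidate sets.

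We have not determined the exact peak for $1<\kappa<8/5$, where our bounds differ by a factor of at most $4/3$. Whether add-only growth is bounded at $\kappa=2$ also remains open.

## References

[1] Z. Lian, M. Xu, L. Chen, L. Sun, B. Liu, L. Feng, and J. Tao, "IRNet: Iterative refinement network for noisy partial label learning," arXiv:2211.04774.

[2] Y. Zhang, S. Zheng, P. Wu, M. Goswami, and C. Chen, "Learning with feature-dependent label noise: A progressive approach," in *ICLR*, 2021.

[3] N. Xu, B. Liu, J. Lv, C. Qiao, and X. Geng, "Progressive purification for instance-dependent partial label learning," in *ICML*, 2023.

[4] M. Xu, Z. Lian, L. Feng, B. Liu, and J. Tao, "ALIM: Adjusting label importance mechanism for noisy partial label learning," in *NeurIPS*, 2023.

[5] S. Zheng, P. Wu, A. Goswami, M. Goswami, D. Metaxas, and C. Chen, "Error-bounded correction of noisy labels," in *ICML*, 2020.

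[6] H. Im and P. Grigas, "Binary classification with instance and label dependent label noise," arXiv:2306.03402.

[7] Y. Zhu, J. Zhang, A. Gangrade, and C. Scott, "Label noise: Ignorance is bliss," arXiv:2411.00079.

[8] M. Kearns and M. Li, "Learning in the presence of malicious errors," *SIAM Journal on Computing*, vol. 22, no. 4, 1993.

[9] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich, "Weakly learning DNF and characterizing statistical query learning using Fourier analysis," in *STOC*, 1994.

[10] O. Kallenberg, *Foundations of Modern Probability*, 2nd ed. Springer, 2002.
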